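# When Does the Kernel-based Conditional Independence Test Keep Its Level?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based conditional independence test (KCI-test) comes with a simple recipe for its hyperparameters. We ask for which causal mechanisms this recipe gives the nominal asymptotic level when the conditioning variables are Gaussian. With one conditioning variable and additive noise, and under mild regularity, the level is correct if and only if one of the two mechanisms is affine. Otherwise the Type I error has upper limit one. With several conditioning variables the test can fail even on jointly Gaussian data. It is valid for every Gaussian null exactly when the correlation matrix of the conditioning set has smallest eigenvalue at least 0.1313…. For two variables, this bounds their absolute correlation by about 0.869.

## 1 Introduction

Tests of the conditional independence (CI) relation $X\perp\!\!\!\perp Y|Z$ decide which edges a constraint-based causal discovery algorithm deletes (Spirtes et al., 2001). The KCI-test of Zhang et al. (2011) is a standard choice when the mechanisms may be nonlinear. For one or two conditioning variables, that paper suggests the following recipe. Variables are scaled to unit variance. The kernels on $(X,Z)$ and $Y$ are Gaussian of width $\sigma$, with $\sigma=0.3$ for all $n>1200$. The regressions on $Z$ use half this width and the ridge $\varepsilon=10^{-3}$. Applications have adopted these values (e.g., Breunig and Burauel, 2021). For which mechanisms does the resulting test have the level it claims?

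Earlier results on the level are of three kinds. The first consists of impossibility theorems. Shah and Peters (2020) rule out nontrivial tests with uniform level, and Sutherland (2026) shows that every universally consistent test fails at some fixed null. The latter argument constructs an oscillating distribution, and does not identify the ordinary models on which a given test fails.

Results of the second kind give sufficient conditions. Lundborg et al. (2022) and Bergen et al. (2026) assume a rate for the product of the regression errors. Tang and Li (2026) derive the null distribution of the KCI statistic when the regression functions lie in the reproducing kernel Hilbert space (RKHS) and satisfy source conditions.

Work of the third kind, which is closest to ours, traces false rejections to errors in the conditional mean embeddings and bounds their effect (Pogodin et al., 2024; He et al., 2025). He et al. also point out that Proposition 5 of Zhang et al. (2011), on the null distribution with a fixed ridge, has a gap in its proof. We know of no earlier condition on the mechanisms that is both necessary and sufficient.

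In this paper we find such conditions for Gaussian $Z$, the design used in the original simulations of the Type I error. We analyze the unmodified statistic, including its centering, its in-sample residuals, and its estimated null distribution. Theorem 5 gives the dichotomy for additive noise models, and Theorems 6 and 7 give exact phase boundaries for Gaussian data. The main tool is an expansion of the residual matrix that is accurate enough to bound the bias from below as well as from above.

## 2 Characterization of Linear and Nonlinear Mechanisms

Throughout, $X$ and $Y$ are real, $Z\sim\mathcal N(0,\Sigma)$ is nondegenerate in $\mathbb R^d$, and $X\perp\!\!\!\perp Y|Z$. The conditional laws of $X$ and $Y$ are not point masses. The kernel of width $\sigma$ is $\exp(-\|x-x'\|^2/2\sigma^2)$. We use width $\sigma$ for $\ddot X=(X,Z)$ and $Y$, and width $\tau$ for $Z$. The numbers $\sigma,\tau,\varepsilon>0$ are fixed. Positive constants $c,C$ may change from line to line.

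Let $\phi(\ddot X)\in\mathcal H_{\ddot X}$ and $\psi(Y)\in\mathcal H_Y$ be the feature vectors. The conditional mean embeddings
$$f(z)=\mathbb E[\phi\,|\,Z=z],\qquad g(z)=\mathbb E[\psi\,|\,Z=z]$$
have norm at most one.

We need some classical facts on the orthonormal Hermite functions $h_j$ (Szegő, 1975; Thangavelu, 1993). They satisfy $|h_j|\le1$, and $|h_j(x)|\le C(1+j)^{-1/4}$ for $x^2\le j$. Locally uniformly in $x$,
$$j^{1/4}h_j(x)=c\cos(\sqrt{2j+1}\,x-j\pi/2)+o(1).\tag{1}$$
Mehler's formula states that for $0<t<1$ and complex $x,y$,
$$\sum_jt^jh_j(x)h_j(y)=\frac1{\sqrt{\pi(1-t^2)}}\exp\frac{4txy-(1+t^2)(x^2+y^2)}{2(1-t^2)}.\tag{2}$$

Suppose $d=1$, and let $Z$ have variance $v$ and density $p$. Define $B\in(0,1)$, $w$ and $\gamma>0$ by
$$\frac{(1-B)^2}{B}=\frac{\tau^2}v,\qquad w=v(1-B),\qquad\gamma^2=\frac{1+B}{2w}.$$
By (2), the kernel on $Z$ has the eigenvalues and complete orthonormal eigenfunctions
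$$\mu_j=(1-B)B^j,\qquad e_j(z)=\gamma^{1/2}h_j(\gamma z)/\sqrt{p(z)}$$
(Zhu et al., 1998). The bounds above give, for all real $z$,
$$|e_j(z)|\,p(z)\le C\min\{(1+j)^{-1/4},\sqrt{p(z)}\}.\tag{3}$$
For $d>1$ we take products along the principal axes of $\Sigma$, and $j$ is a multi-index. We write $f_j=\mathbb E[f(Z)e_j(Z)]$, and similarly for other functions.

Linear Gaussian mechanisms have geometrically decaying coefficients.

**Lemma 1 [Linear mechanisms]**
*Let $d=1$ and $\langle f(z),f(z')\rangle=Ce^{-m(z-z')^2/2}$ with $m\ge0$. Put*
$$q=\frac{2wm-B}{1+2wm}\in[-B,1),$$
*so that $q-B$ has the sign of $m\tau^2-1$.*

*i. If $q>B$, then $\|f_j\|^2\asymp q^j(1+j)^{-1/2}$. If $q=B$, then $\|f_j\|^2=CB^j$. If $q<B$, then $\|f_j\|^2\le CB^j(1+j)^{-1/2}$. For $m=0$ the last order is exact for even $j$, and $f_j=0$ for odd $j$.*

*ii. $\langle f_j,f_l\rangle=0$ when $j-l$ is odd. When $j-l$ is even, it is nonnegative if $q\le B$, and has sign $(-1)^{(j-l)/2}$ if $q>B$.*

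*iii. For $0<s<1$,*
$$\sum_j\mu_j^{-s}\big|\mathbb E[e^{i\omega Z}e_j(Z)]\big|^2=Ce^{\ell_s(v)\omega^2/2},\qquad\ell_s(v)=\frac{2w(1-B^s)}{B^s+B}.$$
*Moreover, $m\ell_s(v)=1$ if $q=B^s$.*

Next consider the additive noise model
$$Z\sim\mathcal N(0,1),\qquad X=F(Z)+N_X,\qquad Y=G(Z)+N_Y,\tag{4}$$
where $F,G$ are measurable and $Z,N_X,N_Y$ are independent. "Affine" means affine almost everywhere.

Call a noise *regular* if its characteristic function satisfies $|\varphi(t)|\ge e^{-C(1+t^2)}$. Every infinitely divisible law is regular, including the Gaussian, Laplace, Gamma and Student laws.

Call $F$ *tame* if it is continuous and piecewise $C^1$, and either $F'$ is unbounded or $F(z)/z$ has a limit at each of $\pm\infty$. Polynomials, $\tanh$, $\sin$, $\exp$, $\max(z,0)$ and their linear combinations are tame. Among continuous piecewise $C^1$ functions we exclude only Lipschitz ones without asymptotic slopes, such as $z\sin\log(1+|z|)$.

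**Lemma 2 [Nonlinear mechanisms]**
*Assume (4) with regular noises.*

*i. If $G$ is not affine, then $\limsup_j\|g_j\|^{1/j}=1$.*

*ii. Let $F$ be tame and not affine, and let $\kappa>0$. There are $c,C>0$ such that, for every large $k$, some $A\in\mathcal H_{\ddot X}$ satisfies*
$$\|A\|\le e^{\kappa k},\qquad\langle f_k,A\rangle\ge ck^{-1/4},\qquad|\langle f_j,A\rangle|\le C(1+j)^{-1/4}+Ck^{-1/4}\quad\text{for all }j.$$

Thus any nonlinearity in $G$ produces large coefficients at some high frequencies. A tame nonlinear $F$ produces them at every high frequency, so the two cannot avoid each other.

## 3 The Asymptotic Level of the KCI-test

### 3.1 General results

Bold letters denote $n$-tuples of sample values, with $\|\mathbf f\|^2=\sum_i\|f(z_i)\|^2$. For two tuples put $[\mathbf x,\mathbf y]=\sum_ix_i\otimes y_i$, whose norm is at most $\|\mathbf x\|\|\mathbf y\|$. With the centering matrix $H$ and the kernel matrix $K_Z$, let
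$$Q=\varepsilon(HK_ZH+\varepsilon I)^{-1}H.$$
This matrix is symmetric, and $0\preceq Q\preceq I$. The KCI statistic is
$$T_{CI}=\tfrac1n\|[Q\boldsymbol\phi,Q\boldsymbol\psi]\|^2.$$
Put $\hat W_i=(Q\boldsymbol\phi)_i\otimes(Q\boldsymbol\psi)_i$ and $\hat\Gamma=\frac1n\sum_i\hat W_i\otimes\hat W_i$. The reference variable $\check T_{CI}$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\hat\Gamma$. These are (13) and (14) of Zhang et al. (2011).

The test rejects when $T_{CI}$ exceeds the $(1-\alpha)$-quantile of $\check T_{CI}$ given the data, where $0<\alpha<1$. We denote its probability of rejection by $\mathrm{err}_n$.

Let $L=\log n$, $\lambda=\varepsilon/n$ and $r_j=\lambda/(\lambda+\mu_j)$. For $\delta>0$ put
$$J=\{j:\mu_j\ge n^{-1-\delta}\},\qquad\mathcal E(f)=\sum_jr_j\|f_j\|^2,\qquad\mathcal T(f)=\sum_{j\notin J}\|f_j\|^2.$$
Write $f_J=(f_j)_{j\in J}$ and $D=\mathrm{diag}(r_j)_{j\in J}$. Let $U$ be the $n\times|J|$ matrix with entries $e_j(z_i)/\sqrt n$.

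**Theorem 3 [Expansion of the residuals]**
*There are $\delta>0$ and $c_*\in(0,\frac12)$ with the following properties.*

*1) The operator norm of $U^TU-I$, the largest row norm of $U$, and $\max_i(I-Q)_{ii}$ are $O_P(n^{-c_*})$.*

*2) For $f$, and likewise for $g$, we have $\|Q\mathbf f\|^2=O_P(n\mathcal E(f))$ and*
$$\|Q\mathbf f-\sqrt n\,UDf_J\|^2=O_P\big(nL^{-1/2}\mathcal E(f)+n\mathcal T(f)\big).$$

*3) Let $d=1$, and let $k=k(n)$ satisfy $\mu_k\asymp1/n$. Then*
$$\tfrac1n[Q\mathbf f,Q\mathbf g]=\sum_jr_j^2\,f_j\otimes g_j+\sum_{j,l\in J}\theta_{jl}\,f_j\otimes g_l+O_P(n^{-c_*}),$$
*where $|\theta_{jl}|\le o_P(1)\,B^{(|j-k|+|l-k|)/3}$ uniformly in $j,l$.*

Regression errors inflate the critical value as well as the statistic. The two effects are measured by
$$\beta_n=n^{-1/2}[Q\mathbf f,Q\mathbf g],\qquad\Delta_n=\tfrac1n\sum_i\|(Q\mathbf f)_i\|^2\|(Q\mathbf g)_i\|^2.$$
The next result adapts the decomposition of Shah and Peters (2020) and Lundborg et al. (2022).

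**Proposition 4**

*i. If $\|Q\mathbf f\|^2\|Q\mathbf g\|^2=o_P(n)$, then $\mathrm{err}_n\to\alpha$.*

*ii. In all cases, $\sqrt{T_{CI}}=\|\beta_n\|+O_P(1)$ and $\mathrm{Tr}\,\hat\Gamma=O_P(1+\Delta_n)$. Hence $\mathrm{err}_n\to1$ along any sequence of sample sizes on which $\|\beta_n\|^2/(1+\Delta_n)\to\infty$ in probability.*

### 3.2 Additive noise models

**Theorem 5 [One mechanism must be affine]**
*Consider model (4).*

*i. Let $X$ and $Y$ have unit variance, and let $\tau=\sigma/2$. If $F$ or $G$ is affine, then $\mathrm{err}_n\to\alpha$.*

*ii. Let the noises be regular and $F$ be tame. If neither $F$ nor $G$ is affine, then $\limsup_n\mathrm{err}_n=1$, for every fixed $\sigma,\tau,\varepsilon$.*

In part (i) the other mechanism needs no smoothness. In part (ii), $G$ is an arbitrary measurable non-affine function, and the nonlinearities may be arbitrarily weak and smooth.

Suppose that the noises are Gaussian. If one mechanism is affine, the classical $t$-test of zero partial correlation is exact for every $n\ge4$. So, for tame $F$, the recommended KCI-test keeps its level only on nulls where the partial correlation test is already exact. Any advantage it has in this model must come from its power.

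### 3.3 Gaussian data

Up to location, every Gaussian null has the form
$$X=a^TZ+N_X,\qquad Y=b^TZ+N_Y,\tag{5}$$
with independent Gaussian noises of variances $\nu_X,\nu_Y>0$.

**Theorem 6 [Phase boundary]**
*Let $\tau\le\sigma$. Suppose that $a$ and $b$ are multiples of one eigenvector of $\Sigma$, with eigenvalue $v$; this is automatic for $d=1$. Put*
$$m_X=\frac1{\sigma^2}+\frac{\|a\|^2}{\sigma^2+2\nu_X},\qquad m_Y=\frac{\|b\|^2}{\sigma^2+2\nu_Y}.$$
*Then $\mathrm{err}_n\to1$ if*
$$\tau^2m_Xm_Y>m_X+m_Y+\frac1{4v},\tag{6}$$
*and $\mathrm{err}_n\to\alpha$ otherwise.*

Under the recommended scaling, these aligned models turn out to be the worst case.

**Theorem 7 [Collinearity threshold]**
*Let $\tau=\sigma/2$ with $\sigma\le4$, let $\Sigma$ be a correlation matrix, and let $v_*$ be the positive root of*
$$4v^2+(7+\sigma^2)v=1.$$
*If $\lambda_{\min}(\Sigma)\ge v_*$, then $\mathrm{err}_n\to\alpha$ for every model (5) in which $X$ and $Y$ have unit variance. If $\lambda_{\min}(\Sigma)<v_*$, then $\mathrm{err}_n\to1$ for some such model.*

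For $\sigma=0.3$ we have $v_*=0.1313\ldots$, whatever the dimension. As an example, let $Z_1,Z_2$ have correlation $0.99$, and let $Z_1-Z_2$ explain 90% of the variance of each of $X$ and $Y$, the rest being noise. The proof of Theorem 6 shows that $T_{CI}$ grows like $n^\varrho/\log n$, with $\varrho\approx0.65$.

### 3.4 Practical issues: On the scope of the results

The ridge appears in none of the criteria, so a smaller fixed $\varepsilon$ does not restore the level. In the Gaussian case, replacing $Z$ by $\Sigma^{-1/2}Z$ does restore it, because $v_*<1$.

Our negative results bound the critical value only through Markov's inequality. They therefore also hold when a Gamma distribution with the same mean replaces $\check T_{CI}$.

The results have limits. They are asymptotic, and for gentle nonlinearities the failure may appear only at enormous sample sizes. In Theorem 5(ii) we prove convergence to one only along a subsequence. We scale by population variances. Finally, we do not treat hyperparameters learned by marginal likelihood, which is the variant that Zhang et al. (2011) used in their reported simulations.

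## 4 Application in Causal Discovery

One often lets the significance level decrease with $n$ in order to make the PC algorithm consistent. Polynomial decrease does not help here.

**Corollary 8**
*In the setting of Theorem 5(ii), let $X$ and $Y$ be marginally dependent. Run PC on $(X,Y,Z)$ with the two tests of Zhang et al. (2011), appending $Z$ to $X$ when testing $X\perp\!\!\!\perp Y|Z$. Use levels $\alpha_n\ge n^{-C}$ for any fixed $C$. Along a subsequence, the output contains the false edge between $X$ and $Y$ with probability tending to one.*

## 5 Conclusion

We determined when the KCI-test with fixed hyperparameters keeps its level in two basic families. In regular additive noise models with one Gaussian confounder, one affine mechanism is necessary and sufficient. For Gaussian data, validity over all nulls is decided by the smallest eigenvalue of the correlation matrix of $Z$. It remains open whether tameness can be dropped from Theorem 5, and how the answer changes when the kernel width is learned.

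## Appendix: Proofs

**Proof of Lemma 1.** Put $c_j(\omega)=\mathbb E[e^{i\omega Z}e_j(Z)]$. The generating function
$$\sum_jh_j(y)x^j/\sqrt{j!}=\pi^{-1/4}e^{-y^2/2+\sqrt2xy-x^2/2}$$
and a Gaussian integral give
$$\sum_jc_j(\omega)\frac{x^j}{\sqrt{j!}}=C\exp\Big(\frac{Bx^2}2+i\sqrt{w(1+B)}\,\omega x-\frac{w\omega^2}2\Big).\tag{7}$$
The monomials $x^j/\sqrt{j!}$ are orthonormal for the weight $\pi^{-1}e^{-|x|^2}$ on $\mathbb C$. Replacing $x$ by $B^{-s/2}x$ in (7) and integrating the squared modulus gives the formula in (iii). Its last assertion follows by substitution.

Next, $\langle f_j,f_l\rangle=C\,\mathbb E[c_j(\omega)\overline{c_l(\omega)}]$ with $\omega\sim\mathcal N(0,m)$. Hence (7) yields
$$\sum_{j,l}\langle f_j,f_l\rangle\frac{x^jy^l}{\sqrt{j!\,l!}}=C\exp\Big(\frac{B-q}4(x^2+y^2)+\frac{B+q}2xy\Big).$$
Expanding the exponential gives (ii). The diagonal coefficients are
$$\|f_j\|^2=C\sum_{i\le j/2}\frac{j!}{i!^2(j-2i)!}\Big(\frac{B-q}4\Big)^{2i}\Big(\frac{B+q}2\Big)^{j-2i}=\frac{2C}\pi\int_0^{\pi/2}(B\cos^2t+q\sin^2t)^j\,dt.$$
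Laplace's method gives (i). ∎

**Proof of Lemma 2.** *Test functions.* Let $\eta>0$ be small and $\Omega\ge1$. Suppose that $u$ is entire, real on $\mathbb R$, and
$$|u(x)|\le\exp(\eta\Omega|x|+\eta\Omega^2),\qquad x\in\mathbb C.\tag{8}$$
Then $\tilde u(x)=u(x)e^{-\eta x^2}$ satisfies
$$|\tilde u(x+iy)|\le\exp(2\eta\Omega^2-\eta x^2/2+2\eta y^2)$$
for real $x,y$. Shifting the contour bounds its Fourier transform by $C_\eta\exp(2\eta\Omega^2-t^2/8\eta)$. Dividing this transform by the characteristic function of a regular noise $N$ gives a real function $u^*$ with $\mathbb E\,u^*(x+N)=\tilde u(x)$.

The squared RKHS norm of a function $A$ is a constant times $\int|\hat A(t)|^2e^{\sigma^2\|t\|^2/2}dt$. So for small $\eta$ and $N=N_Y$, we have $u^*\in\mathcal H_Y$ and $\langle g,u^*\rangle=\tilde u\circ G$.

Similarly, let $F_0(z)=\pm(F(z)-bz)$ for a fixed $b$, take $N=\pm N_X$, and let $\chi$ be a fixed probability density with compactly supported Fourier transform. Then $A(x,z)=\chi(z)u^*(\pm(x-bz))$ satisfies
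$$\langle f,A\rangle=\chi\cdot(\tilde u\circ F_0),\qquad\|A\|\le Ce^{2\eta\Omega^2}.\tag{9}$$
The required smallness of $\eta$ depends only on $\sigma$, $b$ and the noise.

*Part (i).* Suppose $\|g_j\|\le Ct^j$ for some $t<1$. For each integer $l$, the function $u(x)=e^{lx}$ satisfies (8) with a suitable $\Omega$. By Cauchy–Schwarz and (2), the eigenfunction expansion of $\langle g,u^*\rangle$ converges locally uniformly on $\mathbb C$. Thus $\exp(lG-\eta G^2)$ agrees almost everywhere with an entire function $\Phi_l$, and $|\Phi_l(z)|\le C_le^{C|z|^2}$.

The identities $\Phi_{\pm1}^l=\Phi_{\pm l}\Phi_0^{l-1}$ for $l\ge1$, and $\Phi_1\Phi_{-1}=\Phi_0^2$, extend to $\mathbb C$. Comparing orders of zeros in the first as $l\to\infty$ shows that $\Phi_{\pm1}/\Phi_0$ are entire. By the second they have no zeros. Hence $\Phi_1/\Phi_0=e^{\tilde G}$, with $\tilde G$ entire and equal to $G$ almost everywhere on $\mathbb R$.

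Now $\Phi_0=e^{-\eta\tilde G^2}$, so $\mathrm{Re}(-\tilde G^2)\le C(1+|z|^2)$. By the Borel–Carathéodory inequality, $\tilde G^2$ is a polynomial of degree at most two. Therefore $\tilde G$ is affine.

*Part (ii).* Let $\Omega=\gamma\sqrt{2k+1}$, and fix $\eta_1$ much smaller than $\eta$. We choose $F_0$, a compact interval $I$ and a map $\Theta$ such that, for large $k$, the function $\Theta\circ F_0$ is real on $[-\Omega,\Omega]$ and is $C^1$ with $|(\Theta\circ F_0)'|\ge1/\eta_1$ on $I$.

If $F'$ is unbounded, take $F_0=F$, $\Theta(x)=x$, and an interval on which $F$ is steep enough.

Otherwise the two limits of $F(z)/z$ are finite. Let $b$ be their mean, and choose the sign so that $F_0(z)/|z|$ has a nonnegative limit as $|z|\to\infty$. As $F$ is not affine, there is an interval $I$ on which $F_0$ is $C^1$ with $|F_0'|$ bounded away from zero. Put
$$\Theta(x)=\sqrt{\Omega(x+\delta_0\Omega)},\qquad0<\delta_0\le1.$$
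For large $k$ we have $F_0\ge-\delta_0\Omega$ on $[-\Omega,\Omega]$. Also $\Theta'\circ F_0\to1/(2\sqrt{\delta_0})$ uniformly on $I$. A small fixed $\delta_0$ therefore suffices.

In both cases there is a function $u_0:\mathbb R\to[-1,1]$, with Lipschitz constant at most $\eta_1\Omega$, such that
$$u_0(\Theta(F_0(z)))=\cos(\Omega z-k\pi/2),\qquad z\in I.$$
In the second case we take $u_0$ even. Convolve $u_0$ with Jackson's kernel, the probability density proportional to $(\sin(\eta\Omega y/4)/y)^4$. The result $u_1$ is entire of exponential type at most $\eta\Omega$ and is bounded by one on $\mathbb R$. Hence $|u_1(y)|\le e^{\eta\Omega|y|}$ on $\mathbb C$. On $\mathbb R$ we also have $|u_1-u_0|\le C\eta_1/\eta\le\frac14$.

The function $u=u_1\circ\Theta$ is entire and real on $\mathbb R$; in the second case this holds because $u_1$ is even. It satisfies (8), since $|\Theta(x)|\le|x|+\Omega$. Moreover $|u\circ F_0|\le1$ on $[-\Omega,\Omega]$. With $A$ from (9),
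$$\langle f_j,A\rangle=\int\chi\,(\tilde u\circ F_0)\,e_j\,p\,dz.$$
By (3), the range $|z|\le\Omega$ contributes at most $C(1+j)^{-1/4}$ in absolute value. The remaining range contributes at most $Ce^{2\eta\Omega^2-\Omega^2/4}=o(k^{-1/4})$. This proves the upper bound.

For $j=k$, the product of $u\circ F_0$ and $\cos(\Omega z-k\pi/2)$ is at least $\cos^2(\Omega z-k\pi/2)-\frac14$ on $I$. So (1), (3) and the Riemann–Lebesgue lemma give
$$\liminf_kk^{1/4}\langle f_k,A\rangle\ge c\int_I\chi-C\int_{\mathbb R\setminus I}\chi,$$
with $c,C$ independent of $\chi$. A sufficiently concentrated Fejér kernel $\chi$ makes the right side positive. Finally, (9) gives $\|A\|\le e^{\kappa k}$ for large $k$ if $\eta$ was chosen small enough. ∎

**Proof of Theorem 3.** *Step 1: the matrix $U$.* We claim that $\mathbb E|e_j|^3\le C\mu_j^{-\vartheta/2}$ for some $\vartheta<1$. It suffices to treat $d=1$. By (2),
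$$h_j(x)^2\le C_t\,t^{-j}\exp\Big(-\frac{1-t}{1+t}x^2\Big),$$
while $|h_j|\le1$ gives
$$\mathbb E|e_j|^3\le C\int h_j(x)^2\exp\Big(\frac{1-B}{2(1+B)}x^2\Big)dx.$$
The strict inequality $\frac{1-t}{1+t}>\frac{1-B}{2(1+B)}$ holds at $t=\sqrt B$. It therefore holds at $t=B^{\vartheta/2}$ for some $\vartheta<1$, which proves the claim.

Choose $\delta$ with $\vartheta(1+\delta)<1$. Then $\mathbb E|e_j|^3\le Cn^{1/2-c}$ on $J$, and $|J|=O(L^d)$. For independent centered variables, $\mathbb E|\sum V_i|^{3/2}\le2\sum\mathbb E|V_i|^{3/2}$ (von Bahr and Esseen, 1965). With $E=U^TU-I$, we obtain
$$\mathbb E|E_{jl}|^{3/2}\le Cn^{-c},\qquad\mathbb E\sum_i|U_{ij}|^3\le Cn^{-c}.$$
These bounds prove the first two assertions of 1).

*Step 2: residuals without centering.* Let $\Lambda=\mathrm{diag}(\mu_j)_{j\in J}$ and write $K_Z=nU\Lambda U^T+K'$. Then $K'\succeq0$ and $\mathbb E\,\mathrm{Tr}K'=n\sum_{j\notin J}\mu_j\le Cn^{-\delta/2}$. Put
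$$R=\varepsilon(K_Z+\varepsilon I)^{-1},\qquad R_J=\varepsilon(nU\Lambda U^T+\varepsilon I)^{-1}.$$
Direct multiplication verifies
$$R=(I-RK'/\varepsilon)R_J,\qquad R_JU=U\big(I+(I-D)E\big)^{-1}D.$$
Also, $I-R_J$ vanishes on the orthogonal complement of the range of $U$. Hence, with errors in operator norm,
$$RU=\big(U+O_P(n^{-c})\big)D,\qquad I-R=U(I-D)U^T+O_P(n^{-c}).\tag{10}$$

Write $\mathbf f=\sqrt n\,Uf_J+\mathbf f'$, so that $\mathbb E\|\mathbf f'\|^2=n\mathcal T(f)$. Then
$$\|R\mathbf f-\sqrt n\,UDf_J\|^2=O_P\big(n^{1-c}\|Df_J\|^2+n\mathcal T(f)\big).\tag{11}$$
Further, $\langle\mathbf f,R\mathbf f\rangle$ is the minimum of $\|\mathbf f-\mathbf h\|^2+\varepsilon\|h\|^2$ over the vector-valued RKHS on $Z$. Inserting $h=\sum_j(1-r_j)f_je_j$ gives
$$\mathbb E\langle\mathbf f,R\mathbf f\rangle\le n\mathcal E(f).\tag{12}$$

*Step 3: centering.* The quadratic form of $Q$ is the same minimum with an unpenalized intercept. Minimizing over the intercept gives
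$$Q=R-\rho\,\mathbf u\mathbf u^T,\qquad\mathbf u=\frac{R\mathbf 1}{\|R\mathbf 1\|},\qquad\rho=\frac{\|R\mathbf 1\|^2}{\mathbf 1^TR\mathbf 1}\le1.$$
By Lemma 1, the coefficients of the constant function satisfy $1_j^2\asymp\mu_j\pi_j$. Here $\pi_j=\prod_i(1+j_i)^{-1/2}$ if all $j_i$ are even, and $\pi_j=0$ otherwise. Since $nr_j\mu_j=\varepsilon(1-r_j)$,
$$n\sum_Jr_j1_j^2\ge cL^{d/2},\qquad n\|D1_J\|^2\asymp\sum_J\pi_jr_j(1-r_j).$$
The last sum is at least $cL^{-1/2}$, as one term with $j=(j_1,0,\dots,0)$ and $\mu_j\asymp\lambda$ shows. It is at most $CL^{(d-1)/2}$, because $\sum_{j_1}r_j(1-r_j)\le C$. Applying (11) to the constant function therefore gives
$$\|R\mathbf 1\|^2=O_P(L^{(d-1)/2}),\qquad\mathbf u=U\bar u+O_P(n^{-c}),\qquad\bar u=\frac{D1_J}{\|D1_J\|}.$$

With probability tending to one, $R\succeq R_J/2$ and
$$U^TR_JU=\big(\Lambda/\lambda+(U^TU)^{-1}\big)^{-1}\succeq D/2.$$
Thus $\|R^{1/2}\mathbf 1\|\ge\frac12(n\sum_Jr_j1_j^2)^{1/2}-\|\mathbf 1'\|$, where $\|\mathbf 1'\|=o_P(1)$. It follows that $\rho=O_P(L^{-1/2})$.

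By Cauchy–Schwarz, $\|(R-Q)\mathbf f\|^2\le\rho\langle\mathbf f,R\mathbf f\rangle$. Together with $Q^2\preceq R$, (11) and (12), this proves 2).

*Step 4: the bias.* Put $\tilde D=D-\rho\bar u\bar u^T$. By (10),
$$I-Q=U(I-\tilde D)U^T+O_P(n^{-c}),$$
which completes 1). It also gives $I-Q^2=U(I-\tilde D^2)U^T+O_P(n^{-c})$. As $f$ and $g$ are bounded,
$$\mathbb E\|n^{-1/2}U^T\mathbf f-f_J\|^2\le|J|/n,\qquad\tfrac1n[\mathbf f,\mathbf g]=\sum_jf_j\otimes g_j+O_P(n^{-1/2}),$$
and the first bound holds for $g$ too. Outside $J$ we have $1-r_j^2\le Cn^{-\delta}$. This proves the expansion in 3), with $\theta=\tilde D^2-D^2$.

Finally, $|\theta_{jl}|\le3\rho|\bar u_j\bar u_l|$. For $d=1$, Step 3 gives
$$\bar u_j^2\le CL^{1/2}\pi_jr_j(1-r_j)\le C(1+|j-k|)^{1/2}B^{|j-k|},$$
which yields the stated bound on $\theta$. ∎

**Proof of Proposition 4.** Put $\boldsymbol\xi=\boldsymbol\phi-\mathbf f$, $\boldsymbol\zeta=\boldsymbol\psi-\mathbf g$, $W_i=\xi_i\otimes\zeta_i$ and $S=I-Q$. Given $\mathbf z$, the $2n$ vectors $\xi_i,\zeta_i$ are independent, centered and bounded by two. Theorem 3 and $\mathcal E(f),\mathcal E(g)\to0$ show that
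$$t_n=\tfrac1n\big(\|Q\mathbf f\|^2+\|Q\mathbf g\|^2+\mathrm{Tr}S\big)=o_P(1).$$
We have
$$[Q\boldsymbol\phi,Q\boldsymbol\psi]=\sum_iW_i+\sqrt n\,\beta_n+[\boldsymbol\xi,(Q^2-I)\boldsymbol\zeta]+[Q^2\mathbf f,\boldsymbol\zeta]+[\boldsymbol\xi,Q^2\mathbf g].$$
Each of the last three terms has conditional second moment at most $Cnt_n$. Thus
$$\sqrt{T_{CI}}=\Big\|n^{-1/2}\sum_iW_i+\beta_n\Big\|+o_P(1).\tag{13}$$

The $i$th entry of $Q\boldsymbol\phi-\boldsymbol\xi=Q\mathbf f-S\boldsymbol\xi$ has conditional second moment at most $\|(Q\mathbf f)_i\|^2+S_{ii}$. The analogous bound holds on the $Y$ side. By conditional independence,
$$\mathbb E\Big[\tfrac1n\sum_i\|\hat W_i-W_i\|^2\,\Big|\,\mathbf z\Big]\le C(\Delta_n+t_n).\tag{14}$$
Part (ii) follows from (13) and (14), since the critical value is at most $\mathrm{Tr}\,\hat\Gamma/\alpha$.

Under the hypothesis of (i), both $\beta_n$ and $\Delta_n$ vanish in probability. By the Hilbert-space central limit theorem, $T_{CI}$ converges in law to the weighted $\chi^2$ sum associated with $\Gamma=\mathbb E[W_1\otimes W_1]\ne0$. By (14) and the law of large numbers, $\hat\Gamma\to\Gamma$ in trace norm, in probability. The $\ell^1$ distance between ordered eigenvalues is at most the trace distance, so $\check T_{CI}$ has the same limit law. This law is continuous, and (i) follows. ∎

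**Proof of Theorem 5.** *Part (i).* Let $F$ be affine with slope $a$, so that $|a|\le1$. With $c_j$ as in (7) and $(t,\omega)\sim\mathcal N(0,\sigma^{-2}I)$,
$$\|f_j\|^2=\mathbb E\big[|\varphi(t)|^2|c_j(at+\omega)|^2\big].$$
Drop the factor $|\varphi|^2\le1$ and apply Lemma 1 with $m=(1+a^2)/\sigma^2<1/\tau^2$. This gives $\|f_j\|^2\le C\mu_j(1+j)^{-1/2}$. Hence
$$n\|Df_J\|^2=O(1),\qquad n\mathcal E(f)=O(L^{1/2}),\qquad n\mathcal T(f)\to0.$$
By Theorem 3, $\|Q\mathbf f\|=O_P(1)$ and $\|Q\mathbf g\|^2=o_P(n)$, so Proposition 4(i) applies. If $G$ is affine with slope $b$, use $m=b^2/\sigma^2$ in the same way.

*Part (ii).* We must exclude cancellation in $\sum_jr_j^2f_j\otimes g_j$. We first select good indices, by the classical device of Pólya peaks.

Put $y_j=\|g_j\|\le1$. By Lemma 2(i), there are $l\to\infty$ and positive $\eta_l\to0$ with $y_l\ge e^{-\eta_ll/2}$. Let $k$ maximize $y_je^{-\eta_l|j-l|}$ over $j$. Then $y_k\ge y_l$ and $|k-l|\le l/2$. So $k\to\infty$, and
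$$y_k=e^{-o(k)},\qquad y_j\le y_ke^{\eta_l|j-k|}\quad\text{for all }j.\tag{15}$$

Take $A$ from Lemma 2(ii) with $\kappa=\frac{c_*}4\log\frac1B$, and let $A'=g_k/y_k$. Define
$$x_j=k^{1/4}y_k^{-1}\langle f_j,A\rangle\langle g_j,A'\rangle,$$
with $x_j=0$ for $j<0$. Then $x_k\ge c$ and $|x_{k+i}|\le C(1+|i|)^{1/4}e^{\eta_l|i|}$. Along a subsequence, $x_{k+i}\to\bar x_i$ for each $i\in\mathbb Z$, where $\bar x_0>0$ and $|\bar x_i|\le C(1+|i|)^{1/4}$. Consider
$$\Psi(t)=\sum_{i\in\mathbb Z}\bar x_i\Big[\Big(\frac t{t+B^i}\Big)^2-\Big(\frac1{1+B^i}\Big)^2\Big].$$
The bracket is $O(B^{|i|})$, locally uniformly away from zero and the poles. So $\Psi$ is meromorphic on $\mathbb C\setminus\{0\}$, with a double pole at $-1$. In particular, $\Psi(t)\ne0$ for some $t>0$.

Compare the sample sizes $\lceil\varepsilon/(t\mu_k)\rceil$ and $\lceil\varepsilon/\mu_k\rceil$. By dominated convergence, the difference between the corresponding values of $\sum_jr_j^2x_j$ tends to $\Psi(t)$. For large $k$, one of these sample sizes, say $n$, therefore satisfies
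$$\Big|\sum_jr_j^2x_j\Big|\ge|\Psi(t)|/3,\qquad n\asymp B^{-k}.$$

Pair the expansion in Theorem 3, part 3), with $A\otimes A'$. By (15) and Lemma 2(ii), the $\theta$ term contributes $o_P(k^{-1/4}y_k)$. Hence, with probability tending to one,
$$n^{-1/2}\|\beta_n\|\ge ck^{-1/4}y_ke^{-\kappa k}-O_P(n^{-c_*})\ge n^{-c_*/3}.$$
On the other hand, $\|(S\mathbf f)_i\|^2\le n(S^2)_{ii}\le nS_{ii}$ and $\|Q\mathbf g\|^2\le n$. Thus
$$\Delta_n\le\max_i\|(Q\mathbf f)_i\|^2=O_P(n^{1-c_*}).$$
Consequently $\|\beta_n\|^2/(1+\Delta_n)\ge n^{c_*/4}$ with probability tending to one along these sample sizes. Apply Proposition 4(ii). ∎

**Proof of Theorem 6.** In any model (5), Gaussian integration gives
$$\langle f(z),f(z')\rangle=Ce^{-(z-z')^TM_X(z-z')/2},$$
and likewise for $g$ with $M_Y$, where
$$M_X=\frac I{\sigma^2}+\frac{aa^T}{\sigma^2+2\nu_X},\qquad M_Y=\frac{bb^T}{\sigma^2+2\nu_Y}.\tag{16}$$
Take the given eigenvector as the first principal axis. The inner products of coefficients then factor over the axes. On every other axis $m\le\sigma^{-2}\le\tau^{-2}$.

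Let $B,w,q_X,q_Y$ refer to the first axis. Clearing denominators shows that $q_Xq_Y>B$ is equivalent to
$$4w^2(1-B)m_Xm_Y>4Bw(m_X+m_Y)+B(1-B),$$
which is (6). The same equivalence holds for equality.

If $q_X\le B$, Lemma 1 gives $\|f_j\|^2\le C\mu_j$, so $n\mathcal E(f)=O(L^d)$. Otherwise write $q_X=B^{s_X}$ with $0<s_X<1$. Let $\mu'$ be the product of the eigenvalues on the other axes. For $s_X<s'<1$,
$$\|f_j\|^2\le CB^{s_Xj_1}(1+j_1)^{-1/2}\mu',\qquad r_j\le C\min(1,\lambda B^{-j_1})^{s'}(\mu')^{-s'}.$$
Summation gives
$$\mathcal E(f)\le Cn^{-s_X}L^{-1/2},\qquad\mathcal T(f)\le Cn^{-s_X(1+\delta/2)}.\tag{17}$$
The same statements hold for $g$.

If (6) fails, then either $\min(q_X,q_Y)\le B$ or $s_X+s_Y\ge1$. In both cases $n\mathcal E(f)\mathcal E(g)\to0$. Theorem 3 and Proposition 4(i) give $\mathrm{err}_n\to\alpha$.

If (6) holds, then $q_X,q_Y>B$ and $s_X+s_Y<1$. Put $b_n=n^{1-s_X-s_Y}/L\to\infty$. Theorem 3 and (17) yield
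$$\beta_n=\sqrt n\sum_{j\in J}r_j^2f_j\otimes g_j+o_P(\sqrt{b_n}),\qquad\max_i\|(Q\mathbf f)_i\|^2=o_P(n^{1-s_X}L^{-1/2}).$$
The second relation implies $\Delta_n=o_P(b_n)$.

By Lemma 1(ii), $\langle f_j,f_l\rangle\langle g_j,g_l\rangle\ge0$ for all $j,l$. The norm of the sum is therefore at least the norm of any one term. Choose $j=(j_1,0,\dots,0)$ with $\mu_j\asymp\lambda$. Lemma 1(i) then gives $\|\beta_n\|^2\ge cb_n$ with probability tending to one, and (17) gives the matching upper bound. Apply Proposition 4(ii). ∎

**Proof of Theorem 7.** Take a unit-variance model aligned with an eigenvector of eigenvalue $v$. As $\nu_X,\nu_Y\to0$,
$$m_X\to\frac{1+1/v}{\sigma^2},\qquad m_Y\to\frac1{\sigma^2v}.\tag{18}$$
At these values and $\tau=\sigma/2$, inequality (6) reads $4v^2+(7+\sigma^2)v<1$. If $\lambda_{\min}(\Sigma)<v_*$, Theorem 6 therefore gives failure for small noise variances.

At $v=v_*$, the values (18) give equality in (6). They thus define exponents $s_X,s_Y\in(0,1)$ with $s_X+s_Y=1$. By Lemma 1(iii),
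$$\ell_{s_X}(v_*)(1+1/v_*)=\sigma^2=\ell_{s_Y}(v_*)/v_*.\tag{19}$$

We claim that $\ell_s(v)(1+1/v)$ and $\ell_s(v)/v$ are nonincreasing in $v$. Write $B=e^{-2x}$, so that
$$v=\frac{\tau^2}{4\sinh^2x},\qquad\ell_s=\frac{\tau^2\sinh sx}{\sinh x\,\cosh((1-s)x)}.$$
Then
$$\partial_x\log\ell_s\ge\frac1x-\coth x-\tanh x\ge-2\tanh x,$$
whereas
$$\partial_x\log(1/v)\ge\partial_x\log(1+1/v)=\frac{2\coth x}{1+v}.$$
For $\tau\le2$ we have $\tanh^2x=\tau^2/(\tau^2+4v)\le1/(1+v)$. Both functions are therefore nondecreasing in $x$, which proves the claim.

Now let all eigenvalues $v_i$ of $\Sigma$ be at least $v_*$, and take any unit-variance model (5). Since $a^T\Sigma a<1$, we have $aa^T\prec\Sigma^{-1}$, and likewise for $b$. By (16), (19) and the claim, in principal coordinates,
$$M_X\prec\frac{I+\Sigma^{-1}}{\sigma^2}\preceq\mathrm{diag}\big(1/\ell_{s_X}(v_i)\big),\qquad M_Y\prec\frac{\Sigma^{-1}}{\sigma^2}\preceq\mathrm{diag}\big(1/\ell_{s_Y}(v_i)\big).$$
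Multiply the identities of Lemma 1(iii) over the axes and average over $\omega\sim\mathcal N(0,M_X)$. The strict inequality makes the Gaussian integral converge, so $\sum_j\mu_j^{-s_X}\|f_j\|^2<\infty$.

We have $r_j\lambda^{-s_X}\le\mu_j^{-s_X}$, and $r_j\lambda^{-s_X}\to0$ for each $j$. Dominated convergence gives $\mathcal E(f)=o(n^{-s_X})$, and similarly $\mathcal E(g)=o(n^{-s_Y})$. Theorem 3 and Proposition 4(i) finish the proof. ∎

**Proof of Corollary 8.** PC deletes the edge only if the unconditional test or the test given $Z$ accepts. A nonnegatively weighted $\chi^2_1$ sum $\check T$ with mean $m$ satisfies $\mathbb Ee^{\check T/4m}\le\sqrt2$, by Jensen's inequality. The $p$-value of a statistic $T$ is thus at most $\sqrt2e^{-T/4m}$.

For the unconditional test, $m\le1$ and $T/n$ converges to the Hilbert–Schmidt independence criterion. For Gaussian kernels this is positive whenever $X$ and $Y$ are dependent (Gretton et al., 2008). For the conditional test, the proof of Theorem 5 and Proposition 4(ii) give $T/m\ge n^c$ with probability tending to one along a subsequence. Along that subsequence, both $p$-values are below $n^{-C}$ with probability tending to one. ∎
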